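# Upward Counter Free Closures of Words Need Not Be Regular

Claude

*Autonomous unpublished manuscript*

Call a language $L\subseteq A^*$ **upward counter free** of threshold $k$ if $ux^kv\in L$ implies $ux^{k+n}v\in L$ for all $n$. Call it **counter free in both directions** if $ux^kv\in L$ is equivalent to $ux^{k+1}v\in L$. Kracht [14] begins with the first definition and then works with the second. They differ, as $\{\mathtt a^n:n>k\}$ shows. Under either definition, a finite set of words lies in a smallest counter free language of threshold $k$, its **closure**. This is what a learner who knows the threshold can infer from a sample. Kracht suggests that the closure is always regular.

For the second definition this is a problem of Brzozowski [4]. The answer is positive for $k=1$ by Green and Rees [11], and for $k\ge3$ by the work of de Luca and Varricchio [5], McCammond [17], do Lago [6] and Guba [12]. The case $k=2$ is open (see [18]), and we do not settle it.

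For the first definition the case $k=1$ is iterated duplication. The closure is regular over two letters (Bovet and Varricchio [2]) and need not be regular over three (Ehrenfeucht and Rozenberg [7], Wang [19]). Leupold [15] studied the rules $x^k\to x^\ell$ in general. Over two letters he settled the question of regularity except for $2\le k<\ell$, which he left open.

We show that the answer is negative in all these remaining cases. For all $2\le k<\ell$ there is a binary word whose closure under $x^k\to x^\ell$ is NP-complete and can be mapped onto every recursively enumerable language by a finite transducer. The same holds for every word containing it, and hence for almost all words over any alphabet with at least two letters. In particular this happens at threshold 4, which Kornai proposed for natural languages (see [14]), although the closure in both directions is then regular.

The reason is that $k$ adjacent factors can be pumped only after they have been made equal. Two words may have infinitely many essentially different common descendants, and all later copies remember which one was chosen. We use this to compare long words. To keep pumping from altering these words we write them along a square free word, a familiar device in the study of semigroup identities (see [13]).

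Until the last theorem we fix $2\le k<\ell$ and put $K:=k(\ell-k)$. Transducers are nondeterministic. For their standard properties and those of rational relations see [1].

**Definition 1** *A **step** is a replacement $ux^kv\to ux^\ell v$ with $x$ nonempty. We call $x$ its **base**. The set of **descendants** of $w$ is $D(w):=\{v:w\to^*v\}$. A language $U$ is **universal** if from every grammar of type 0 one can construct a finite transducer that maps $U$ onto the language of the grammar.*

For $\ell=k+1$, the set $D(w)$ is the upward counter free closure of $\{w\}$. Note that $x^{iK}\to^*x^{jK}$ whenever $1\le i\le j$.

We first describe what a step does to a word that is divided into segments.

**Definition 2** *A **stretch** replaces a factor $tat$, where $a$ is a letter, by $(ta)^jt$ for some $j\ge2$. It is **proper** if $t$ is nonempty. A word is **rigid** if it has no factor $tat$ with $t$ nonempty. The **head** of a word is its shortest prefix that is not rigid, or the whole word if it is rigid.*

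A word is **unbordered** if no nonempty proper prefix is also a suffix. The **collapse** $\bar u$ of $u$ is obtained by replacing each maximal run of equal letters by a single letter.

**Lemma 3** *Let $u=u_0\#u_1\#\cdots\#u_n$, where the letter $\#$ occurs in no $u_i$. A step in $u$ either takes place inside one $u_i$, or keeps $u_0$ and $u_n$ and stretches the sequence $u_1,\dots,u_{n-1}$, whose members are regarded as letters.*

**Proof.** Suppose that the base $x$ contains $m\ge1$ occurrences of $\#$. The $km$ occurrences in $x^k$ enclose a sequence of $km-1$ segments with period $m$. It has the form $(ta)^{k-1}t$ with $|t|=m-1$. The step replaces it by $(ta)^{\ell-1}t$ and changes nothing else. This is a stretch because $k\ge2$. □

A stretch neither introduces nor removes a letter. So if $u\to^*u'$, every segment of $u'$ descends from a segment of $u$, and every segment of $u$ has a descendant among those of $u'$.

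**Lemma 4** *Let $u'$ be obtained from $u$ by a stretch.*

1. *Either $\overline{u'}=\bar u$, or $\overline{u'}$ is obtained from $\bar u$ by a proper stretch.*
2. *The words $\bar u$ and $\overline{u'}$ have the same head.*
3. *Every rigid unbordered factor of $\overline{u'}$ is a factor of $\bar u$.*

**Proof.** (1) Let $tat$ be replaced by $(ta)^jt$. These words have the same first letter and the same last letter, so it is enough to compare their collapses. If all letters of $ta$ are equal, the collapses agree. Assume otherwise, so that $t$ is nonempty.

If $a$ differs from both end letters of $t$, the collapses are $\bar ta\bar t$ and $(\bar ta)^j\bar t$. If not, they are the collapses of $t^2$ and $t^{j+1}$, and $t$ contains two different letters. Write $\bar t=xe$, where $e$ is the last letter if the end letters agree and is empty otherwise. Then $|x|\ge2$, and the collapses are $x^2e$ and $x^{j+1}e$. In both cases we have a proper stretch.

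(2) A proper stretch of $y\,tat\,y'$ preserves the prefix $y\,tat$, which is not rigid.

(3) By (1) and iteration it suffices to pass from $y\,tat\,y'$ to $y\,tatat\,y'$, with $t$ nonempty. A new factor must cover the middle $ata$. If it is rigid, it covers neither occurrence of $tat$, so it lies inside $tatat$. It then has period $|t|+1$ and is longer than this period. Hence it is bordered. □

The next lemma supplies the common descendants. It will be used twice, with different brackets.

**Lemma 5** *Let $[$ and $]$ be letters not occurring in $p,q,v_1,\dots,v_n$. Let $n\ge\ell$ and $n\equiv k\pmod{\ell-k}$. Then*

$$[p]\,[q]^{k-1}\to^*[v_1]\cdots[v_n]$$

*if and only if there is a $v\in D(p)\cap D(q)$ such that $v\to^*v_i$ for every $i$.*

**Proof.** Given $v$, derive $[v]^k$, then $[v]^n$, and then each $v_i$ separately.

Conversely, consider the first step whose base $x$ contains an opening bracket. Earlier steps take place inside brackets, since a square containing a closing bracket also contains an opening one. So the word is now $[p'][q_2]\cdots[q_k]$, with $p'\in D(p)$ and $q_i\in D(q)$.

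The factor $x^k$ contains all $k$ opening brackets. Hence it is a prefix and $x=[p']$. It then contains all closing brackets as well, so $p'=q_2=\cdots=q_k$. Take this word as $v$, and apply Lemma 3 to the remaining steps, with the opening bracket as separator. □

We now construct the words to which Lemma 5 is applied. For $e\in\{1,2\}$ take sets of letters

$$C_e=\{c_{e,0},\dots,c_{e,14}\},\qquad B_e=\{b_{e,0},b_{e,1}\}.$$

These four disjoint sets are the **registers**. We think of $C_e$ as the clock and of $B_e$ as the bit of tape $e$. Let $Z=\{z_1,\dots,z_{34}\}$ be their union.

A **block** is a word $z_1^{n_1}\cdots z_{34}^{n_{34}}$ with all $n_i\ge k$. The letter $z_i$ is **low** in it if $n_i=k$. A step inside a block increases one exponent, so it cannot create a low letter. For $X\subseteq Z$, let $\beta(X)$ be the block with exponent $k$ on $X$ and $\ell$ elsewhere. Then $\beta(X)\to^*\beta(Y)$ whenever $Y\subseteq X$.

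A **row** is a word $\#u_1\#\cdots\#u_n\#$ in which the $u_i$ are blocks. For a register $G=\{y_0,\dots,y_{m-1}\}$, listed in the order above, put

$$p_G:=\#\Big(\prod_{j=0}^{m-1}\big(\beta((Z-G)\cup\{y_j\})\,\#\big)^K\Big)^K. \tag{1}$$

**Lemma 6**

1. *Every descendant of $p_G$ is a row in which each block has at most one low letter from $G$.*
2. *Let a row have the blocks $\beta(X_1),\dots,\beta(X_n)$. Suppose that each $X_i$ contains exactly one letter of $G$, and that these letters spell a word of*
$$\Big(\big((y_0^K)^+\cdots(y_{m-1}^K)^+\big)^K\Big)^+.$$
*Then the row is a descendant of $p_G$.*

**Proof.** The first claim follows from Lemma 3. For the second, pump the outer power in (1), then the inner powers, and finally the letters outside $G$. □

Put $\Delta:=\{0,\dots,14\}\times\{0,1\}$. The **reading** of a block on tape $e$ is $(i,j)$ if its low letters in $C_e\cup B_e$ are exactly $c_{e,i}$ and $b_{e,j}$. In all other cases it is a special symbol $*$. For a row $v$, let $\rho_e(v)$ be the collapse of its sequence of readings on tape $e$. Put

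$$I_e:=D(p_{C_e})\cap D(p_{B_e}),\qquad g_e:=[p_{C_e}]\,[p_{B_e}]^{k-1}. \tag{2}$$

In a row of $I_e$ the information lies in the timing of the bit relative to the clock. It is passed on to descendants in the following sense.

**Lemma 7** *Let $v\in I_e$ and $v\to^*v'$.*

1. *If $*$ does not occur in $\rho_e(v')$, then $\rho_e(v)$ and $\rho_e(v')$ have the same head.*
2. *Every rigid unbordered word over $\Delta$ that occurs in $\rho_e(v')$ occurs in $\rho_e(v)$.*

**Proof.** All words of the derivation belong to $I_e$. Consider a step inside a block. If the new block has reading $(i,j)$, then $c_{e,i}$ and $b_{e,j}$ were already low. By Lemma 6(1) no other letter of $C_e\cup B_e$ was low, so the reading is unchanged.

By Lemma 3, therefore, each step leaves the sequence of readings unchanged, replaces one reading by $*$, or stretches the sequence. Once $*$ occurs it never disappears. In the first claim only stretches change the sequence, and Lemma 4(2) applies. The second claim follows from Lemma 4(3), since replacing a reading by $*$ creates no new factor over $\Delta$ in the collapse. □

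Next we need a supply of rigid words. Let $\sigma$ be the morphism

$$\mathtt a\mapsto\mathtt{abc},\qquad\mathtt b\mapsto\mathtt{ac},\qquad\mathtt c\mapsto\mathtt b.$$

Its infinite fixed point $\xi$ beginning with $\mathtt a$ is square free (Thue; see [16, Chapter 2]). Write $\xi_n$ for the prefix of length $n$.

Put $\Gamma:=\{\mathtt a,\mathtt b,\mathtt c,\mathtt d\}\times\{0,1\}$. The two projections of a word over $\Gamma$ are its **skeleton** and its **data**. Identify the four skeleton letters with the pairs of bits $s_1s_2$. Define a morphism $\theta:\Gamma^*\to\Delta^*$ by letting $\theta(s_1s_2,j)$ have the first components $0,1,\dots,14$ and the second components

$$0s_11\;\;0s_21\;\;0j1\;\;0s_11\;\;0s_21. \tag{3}$$

The image of a letter is called a **round**. Adjacent letters of $\theta(\gamma)$ are different, and (3) consists of exactly five words from $0^+1^+$.

Suppose that $|\gamma|$ is a positive multiple of $K$. Form a row by representing each letter $(i,j)$ of $\theta(\gamma)$ by $K$ blocks $\beta(X)$ with reading $(i,j)$ on tape $e$. We call this a **short row** for $\gamma$ on tape $e$. By Lemma 6(2), every such row belongs to $I_e$.

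**Lemma 8** *If $\theta(\gamma)$ has a factor $tat$ with $t$ nonempty, then $|ta|=15m$ for some $m$, and the skeleton of $\gamma$ contains a square of period $m$. In particular, $\theta(\gamma)$ is rigid if the skeleton is square free.*

**Proof.** The clock gives $|ta|=15m$. So the first $t$ consists of a suffix of a round, $m-1$ whole rounds and a prefix of a round, where the suffix and the prefix have 14 letters together. One of these two has at least seven letters, and by (3) it determines the skeleton letter of its round. Thus $m$ consecutive skeleton letters agree with those $m$ places later. □

Call a row **standard** if it is $\#\prod_i(\beta(X_i)\#)^K$, where each $X_i$ contains exactly one letter of each register. It **shows** the pair $(\gamma,\delta)$ if its images under $\rho_1$ and $\rho_2$ are $\theta(\gamma)$ and $\theta(\delta)$.

**Lemma 9** *For every rational relation $T\subseteq\Gamma^+\times\Gamma^+$ one can construct a regular set $R_T$ of standard rows such that every member of $R_T$ shows a pair from $T$, and every pair from $T$ is shown by a member of $R_T$.*

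**Proof.** The relation $\{(\theta(\gamma),\theta(\delta)):(\gamma,\delta)\in T\}$ is accepted by a finite automaton with two one-way tapes. Since the words are nonempty, we may let the automaton remain on the last letter of each tape when it has read it. The sequences of pairs of letters scanned in accepting runs form a regular language. Replace each pair by $K$ blocks $\beta(X)$ with these two readings. Adjacent letters on each tape differ, so collapsing recovers the two input words. □

Take new brackets $\langle$ and $\rangle$, and put

$$g:=\langle g_1\rangle\,\langle g_2\rangle^{k-1}. \tag{4}$$

**Theorem 10** *The language $D(g)$ is universal.*

**Proof.** We use the description of recursively enumerable languages by fixed points (compare Engelfriet and Rozenberg [8]). Given a grammar with start symbol $S$ and language $L$, consider all pairs

$$(y_0\,;y_1\,;\cdots;y_n\,;\ ,\quad S\,;y_0'\,;\cdots;y_{n-1}'\,;)$$

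in which $y_i'$ follows from $y_i$ by one production. They form a rational relation whose fixed points are the derivations from $S$. Code its letters by binary words of a common length divisible by $K$. We obtain a rational relation $T$ on nonempty binary words and a finite transduction $f$ such that

$$L=f(\{x:(x,x)\in T\}).$$

Here $f$ returns the last sentential form if it is terminal. The length of every fixed point is divisible by $K$.

Define three rational relations consisting of pairs $(\gamma,\delta)\in\Gamma^+\times\Gamma^+$.

- $T_1$ requires $\gamma=\delta$.
- $T_2$ requires that the skeleton $y$ of $\gamma$ begins with $\mathtt a$, and that the skeleton of $\delta$ is a prefix of $\sigma(y)$.
- $T_3$ requires that the data of $\gamma$ and $\delta$ are related by $T$.

Our transducer checks that its input has the form

$$\big\langle[v_1]\cdots[v_\ell]\big\rangle\,\langle V_2\rangle\cdots\langle V_\ell\rangle, \tag{5}$$

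where the $v_i$ contain no brackets, the $V_i$ contain no angle brackets, and $v_i\in R_{T_i}$ for $i=1,2,3$. Let $v_i$ show $(\gamma_i,\delta_i)$ for these three values of $i$. The transducer applies $f$ to the data of $\gamma_3$.

Suppose that (5) belongs to $D(g)$. By Lemma 5, the word $[v_1]\cdots[v_\ell]$ belongs to $D(g_1)\cap D(g_2)$. By Lemma 5 again, $v_1,v_2,v_3$ have a common ancestor in $I_1$ and a common ancestor in $I_2$. By Lemma 7(1) the three words $\theta(\gamma_i)$ have the same head, and so do the three words $\theta(\delta_i)$. Since $\gamma_1=\delta_1$, all six have the same head $h$.

We claim that $h$ is rigid. Suppose it meets $n$ rounds. Then $\gamma_2$ and $\delta_2$ have length at least $n$ and agree on their first $n-1$ letters. Both skeletons begin with $\xi_1$. If $1\le j<n$ and the skeleton of $\gamma_2$ begins with $\xi_j$, then that of $\delta_2$ begins with $\xi_{j+1}$, because $\sigma(\xi_j)$ is a prefix of $\xi$ longer than $j$. By induction the skeleton of $\delta_2$ begins with $\xi_n$. Lemma 8 proves the claim.

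A rigid head is the whole word. Hence $\gamma_3=\delta_3$, its data are a fixed point of $T$, and every output belongs to $L$.

Conversely, let $(x,x)\in T$, and let $\gamma$ have data $x$ and skeleton $\xi_{|x|}$. Then $(\gamma,\gamma)$ belongs to all three relations. For $i\le3$ choose $v_i\in R_{T_i}$ showing this pair, and put $v_i:=v_1$ for $3<i\le\ell$.

For each $e$, take the short row for $\gamma$ on tape $e$ in which all letters of the other tape are low. It belongs to $I_e$. It derives each $v_i$: first pump the runs of equal blocks to the required lengths, then pump the letters of the other tape. By Lemma 5, the word $V:=[v_1]\cdots[v_\ell]$ belongs to $D(g_1)\cap D(g_2)$, and so $\langle V\rangle^\ell\in D(g)$. On this input the transducer returns $f(x)$. □

Steps increase length, so every language $D(w)$ belongs to NP. This bound is attained.

**Theorem 11** *The language $D(g_1)$ is NP-complete.*

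**Proof.** The superstring problem asks whether given nonempty strings $s_1,\dots,s_m$ are all factors of one string of length $n$. Over an unbounded alphabet it is NP-complete even if no $s_j$ contains a symbol twice (Gallant, Maier and Storer [10]). We may assume $n\le\sum_j|s_j|$.

Choose the least multiple $r>2K$ of $2K$ such that the symbols can be given distinct binary names of length $r/2$. Code a symbol $y$ by the word $\eta(y)\in\Gamma^r$ with skeleton $\mathtt d\xi_{r-1}$ whose data are the name of $y$ written twice. Put $f_j:=\theta(\eta(s_j))$.

Two overlapping occurrences of words $f_i,f_j$ overlap in whole rounds, because of the clock. They then overlap in whole symbol codes, because of $\mathtt d$. In particular $f_j$ is unbordered.

It is also rigid. Otherwise it has a factor $tat$ with $t$ nonempty. The square given by Lemma 8 contains $\mathtt d$, so $15r$ divides $|ta|$. Then $t$ covers the first or the second half of a symbol code, and that symbol occurs twice in $s_j$, contrary to assumption.

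Put $N:=rn+2K$ and $M:=15NK$. Define rows as follows.

- The row $v_0$ runs through the clock values $i=0,\dots,14$ exactly $N$ times, using $K$ blocks $\beta(\{c_{1,i}\})$ for each value.
- For $1\le j\le m$, the row $v_j$ begins and ends with $M$ blocks $\beta(\varnothing)$. In between it spells $f_j$, using $K$ blocks $\beta(\{c_{1,i},b_{1,h}\})$ for each letter $(i,h)$.

Let $V$ be $[v_0][v_1]\cdots[v_m]$, followed by enough copies of $[v_0]$ to meet the numerical conditions of Lemma 5. It can be written down in polynomial time. It belongs to $D(g_1)$ if and only if $v_0,\dots,v_m$ have a common ancestor in $I_1$.

Suppose that $s$ is a superstring of length $n$. Add $K$ arbitrary letters at each end of $\eta(s)$, and take a short row for the result on tape 1. Steps inside its blocks give $v_0$. To obtain $v_j$, turn all blocks outside an occurrence of $f_j$ into $\beta(\varnothing)$, pump the two outer runs to length $M$, and pump any low letters of tape 2.

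Conversely, let $v\in I_1$ be a common ancestor. Every block of $v$ has a descendant in $v_0$, so it has exactly one low letter in $C_1$. Call a maximal run of blocks with the same such letter a **tick**. As in Lemma 7, the sequence of these letters is changed only by stretches on the way to $v_0$. By Lemma 4(1), the row $v$ has at most $15N$ ticks.

By Lemma 7(2), each $f_j$ occurs in $\rho_1(v)$. Choose one occurrence of each. Its letters belong to consecutive ticks, and all except possibly the first and last fill their ticks. The first letter is always $(0,0)$ and the last is always $(14,1)$. Hence occurrences that meet the same tick assign the same letter to it.

The chosen occurrences therefore overlap only in whole symbol codes. Together they cover at most $\lfloor N/r\rfloor=n$ disjoint symbol codes. Reading these from left to right gives a superstring of length at most $n$. □

It remains to reduce the alphabet to two letters. We use the following theorem of Brandenburg [3]: for every finite alphabet there is a morphism into $\{\mathtt a,\mathtt b,\mathtt c\}^*$ that preserves square freeness and maps all letters to words of the same positive length.

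Let $\Sigma$ be a finite alphabet. Let $\pi$ replace each $y\in\Sigma$ by nine new letters $y_1\cdots y_9$, with disjoint sets for different $y$. Let $\psi$ be Brandenburg's morphism on these new letters, with images of length $n$. Let $\tau$ be given by

$$\mathtt a\mapsto0,\qquad\mathtt b\mapsto01,\qquad\mathtt c\mapsto011.$$

Put $\chi:=\tau\circ\psi$ and $\varphi:=\chi\circ\pi$. Distinct letters have distinct images under $\psi$, since otherwise their product would be mapped to a square. So all these morphisms are injective.

The word $\varphi(u)$ is divided into **pieces** $\chi(d)$, one for each letter $d$ of $\pi(u)$. We note that

$$\text{every occurrence of }\chi(d)0\text{ in }\varphi(u)\text{ begins with a piece for the letter }d. \tag{6}$$

Indeed, the zeros show that it comes from an occurrence of $\psi(d)$ in $\psi(\pi(u))$. Suppose this occurrence straddles the images of adjacent letters $d'$ and $d''$. Then $\psi(d'd)$ and $\psi(dd'')$ both contain squares, so $d'=d=d''$. But adjacent letters of $\pi(u)$ differ.

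Call a cube **small** if its period is less than $8n$.

**Lemma 12** *No word $\varphi(u)$ contains a small cube. If $\varphi(u)\to^*U$ and $U$ contains no small cube, then $U=\varphi(u')$ for some $u'\in D(u)$.*

**Proof.** Let $x^3$ occur in $\varphi(u)$. Since $111$ does not occur, $x$ contains a zero. So $x^3$ contains $x'x'0$ for a conjugate $x'$ of $x$ beginning with zero. This gives a square of period at most $|x|$ in $\psi(\pi(u))$. If $|x|<8n$, that square lies in the image of at most 17 consecutive letters of $\pi(u)$. These form a square free word, since the period of any square in $\pi(u)$ is divisible by nine. This contradicts the choice of $\psi$.

Next, a word with a small cube has only descendants with small cubes. For a step with base $x$ preserves an occurrence of the cube unless that occurrence contains the pumped factor $x^k$. In that case either $|x|<8n$, or, by the theorem of Fine and Wilf [9], $x$ is a power of a word shorter than $8n$. Either way $x^\ell$ contains a small cube.

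Since $\ell\ge3$, every step in the given derivation must therefore have a base of length at least $8n$. It suffices to consider one such step in $\varphi(u)$.

Let $x^k$ occupy the positions $[0,k|x|)$. Pieces have length at most $3n$, so every interval of length $|x|$ contains the beginnings of at least two pieces. Apply (6) in both directions between the equal factors at $[0,(k-1)|x|)$ and $[|x|,k|x|)$. It follows that the beginnings of pieces in $x^k$ repeat with period $|x|$, say $m\ge2$ per period. They enclose $km-1$ pieces, and the corresponding letters of $\pi(u)$ have period $m$. Hence $m=9m'$ for some $m'$.

These $9km'-1$ letters come from $km'$ or $km'+1$ consecutive letters of $u$. Each letter of $\pi(y)$ determines $y$, so the first $km'$ of these letters of $u$ form a power $z^k$ with $|z|=m'$. The given step inserts $\ell-k$ periods at the first beginning of a piece in $x^k$. Each inserted period is the conjugate of $\varphi(z)$ that starts there. So the result is the image under $\varphi$ of the step $z^k\to z^\ell$. □

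**Lemma 13** *If $uWv\to^*uUv$, then some factor of $U$ is a descendant of $W$.*

**Proof.** We show by induction that every descendant of $uWv$ has the form $u'W'v'$ with $|u'|\ge|u|$, $|v'|\ge|v|$ and $W\to^*W'$. If the next step pumps a power inside $W'$, apply it to $W'$. If the power begins before $W'$, insert the new periods at its beginning. Otherwise it ends after $W'$, and we insert them at its end. □

**Theorem 14** *Let $2\le k<\ell$. There is a word $W\in\{0,1\}^*$ such that $D(w)$ is universal and NP-complete for every word $w$ that contains $W$ as a factor.*

**Proof.** Take three new letters $\triangleright,\diamond,\triangleleft$ and put

$$w_0:={\triangleright}\,g\,{\diamond}\,g_1\,{\triangleleft},\qquad W:=\varphi(w_0),$$

where $\Sigma$ is the alphabet of $w_0$. A letter that occurs only once belongs to no base, so

$$D(w_0)={\triangleright}\,D(g)\,{\diamond}\,D(g_1)\,{\triangleleft}.$$

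Let $w=uWv$. Let $z={\triangleright}z_1{\diamond}z_2{\triangleleft}$, where $z_1,z_2\in\Sigma^*$ contain none of the three new letters. We claim that

$$u\varphi(z)v\in D(w)\quad\Longleftrightarrow\quad z_1\in D(g)\text{ and }z_2\in D(g_1). \tag{7}$$

The direction from right to left holds because $\varphi$ maps steps to steps. For the other direction, Lemma 13 gives a factor $U$ of $\varphi(z)$ with $W\to^*U$. By Lemma 12, $U=\varphi(z')$ for some $z'\in D(w_0)$. The word $z'$ begins with $\triangleright$ and ends with $\triangleleft$. By (6), applied to the first pieces of these two letters, $U$ is all of $\varphi(z)$. Thus $z=z'$, which proves (7).

A finite transducer can check that its input has the form $u\varphi(z)v$ and return $z_1$. It maps $D(w)$ onto $D(g)$, so $D(w)$ is universal by Theorem 10. Fixing $z_1=g$ in (7) reduces $D(g_1)$ to $D(w)$, so $D(w)$ is NP-complete by Theorem 11. □

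Over an alphabet $A\supseteq\{0,1\}$, the proportion of words of length $n$ that avoid $W$ is at most $(1-|A|^{-|W|})^{\lfloor n/|W|\rfloor}$. It tends to zero exponentially. In this sense the theorem holds for **almost all** words.

**Corollary 15** *Let $2\le k<\ell$, and let $w\in A^*$ contain $W$.*

1. *The language $D(w)$ is not regular, context free, multiple context free or indexed.*
2. *It is undecidable whether a given regular language contains $D(w)$.*
3. *For $\ell=k+1$, there is no smallest regular upward counter free language of threshold $k$ containing $w$.*

**Proof.** (1) Each of these classes is closed under finite transductions and contains only recursive languages.

(2) A grammar generates the empty language if and only if $D(w)$ is disjoint from the domain of the corresponding transducer. That domain is regular.

(3) The languages $D(w)\cup\{u\in A^*:|u|\ge n\}$ are cofinite and upward counter free of threshold $k$. Their intersection is $D(w)$, which is not regular. □

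Taking $\ell=k+1$ and adding the known results on duplication, we can now answer the question of regularity for every alphabet and every positive threshold. Case ① below is immediate, since the closure is finite or cofinite. Case ② is due to [2], and case ③ to [7] and [19].

**Theorem 16** *Let $A$ be a nonempty finite alphabet and $k\ge1$. Upward counter free closures of threshold $k$ behave as follows.*

① *If $|A|=1$, the closure of every finite set is regular.*

② *If $|A|=2$ and $k=1$, the closure of every finite set is regular.*

③ *If $|A|\ge3$ and $k=1$, some word has a closure that is not regular.*

④ *If $|A|\ge2$ and $k\ge2$, almost all words have a closure that is universal and NP-complete, and in particular not context free.*
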